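\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}
\newcommand{\J}{\mathsf J}
\newcommand{\cP}{\mathcal P}
\title{Almost-Hermitian Gaussian Matrices at Every Dyson Index:\\
the Crossover Process and Its Correlation Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Let $H$ and $A$ be independent Gaussian orthogonal, unitary or symplectic matrices ($\beta=1,2,4$). We show that $H+ivA$ has the eigenvalue law of a Hessenberg matrix which is defined for every $\beta>0$. At weak non-Hermiticity and any bulk energy, the local spectrum of this matrix converges to the zeros of the solution of one linear stochastic equation, whose time is the degree of non-Hermiticity. At small times the unfolded zeros tend to the Sine$_\beta$ process. At large times the zeros tend to the strongly non-Hermitian limit at the centre of the spectrum. All correlation functions of the crossover are expressed as averages over finite-dimensional diffusions. Throughout the crossover, the pair correlation at small distance $r$ vanishes as $r^2$ for $\beta>1$, as $r^2\ln(1/r)$ for complex symmetric matrices ($\beta=1$), and as $r^{2\beta}$ for $\beta<1$.
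\end{abstract}

Losses move the levels of a chaotic wave system into the complex plane. When they fluctuate on the scale of one level spacing, the spectrum is neither one- nor two-dimensional. The basic model of this situation is $H+ivA$, with $H$ and $A$ independent $N\times N$ matrices from a Wigner--Dyson ensemble and $v^2$ of order $1/N$; see the review \cite{FS}.

For the unitary ensemble, Fyodorov, Khoruzhenko and Sommers \cite{FKS} found all the eigenvalue correlations. They are given by a determinantal kernel which leads from the sine kernel to that of Ginibre \cite{Gin}. The same kernel has since been established for other ensembles with that symmetry \cite{ACV,AB,Osm}.

Much less is known in the other two classes, although reciprocal wave systems belong to the orthogonal one. There the mean density in the crossover was derived by supersymmetry \cite{SFT}. The strongly non-Hermitian ends are the classes AI$^\dagger$ and AII$^\dagger$, whose statistics differ from Ginibre's \cite{HKKU}. Their joint densities were recently identified with Calogero scattering states \cite{XCR}, and two-point quantities have been studied by replicas \cite{rep}. A logarithmic correction to the level repulsion appears for $2\times2$ complex symmetric matrices \cite{HKKU}, but simulations of large matrices are consistent with both its presence and its absence \cite{num}. We know of no published expression for the correlations in the crossover when $\beta\ne2$. The orthogonal polynomial method of \cite{FKS} does not apply there.

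Here we obtain these correlations for all three classes, and for a continuation to every $\beta>0$. The main result is Theorem~\ref{weak}. Several ideas are borrowed. Our model joins the tridiagonal matrices of Dumitriu and Edelman \cite{DE} to the Hessenberg form of the Ginibre ensemble, which Krishnapur and Vir\'ag \cite{KV} used to represent that ensemble by mixtures of Gaussian analytic functions. The weight (\ref{kry}) below occurs in the Chern--Simons matrix description of the Calogero model \cite{Poly}. The Hermitian part of our stochastic equation is the Brownian carousel \cite{VV,KVV}, and diffusion formulas for the correlations of Sine$_\beta$ appear in \cite{QV}. The model differs from the planar Coulomb gas and from the tridiagonal non-Hermitian $\beta$-ensembles discussed in \cite{Pas}.

To fix the ensembles, put $\theta=\beta/2$, take $0\le\tau<1$ and set $\eps=\sqrt{1-\tau^2}$. For $\beta=1,2,4$ let $H,A$ be independent real, complex or quaternion Hermitian matrices with density proportional to $e^{-\Tr H^2/2}$, and let
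\begin{equation}\label{J}
J=\sqrt{(1+\tau)/2}\,(H+ivA),\qquad v^2=(1-\tau)/(1+\tau).
\end{equation}
For $\beta=4$ we use the $2N\times2N$ complex representation and count each Kramers pair once, also in traces. The density of $Z=J/\eps$ is proportional to $\exp(-\Tr ZZ^*+\tau\re\Tr Z^2)$.

For arbitrary $\beta>0$, take independent standard real Gaussians $b_m$, standard complex Gaussians $g_{im}$, and variables $c_m>0$ with $c_m^2\sim\mathrm{Gamma}(\theta m)$. Let $\J$ be the upper Hessenberg matrix
\begin{equation}\label{hess}
\J_{m+1,m}=c_m,\quad \J_{mm}=a_m=\sqrt\tau\,b_m+\sqrt{1-\tau}\,g_{mm},\quad
\J_{im}=\eps g_{im}+\tau c_i\delta_{m,i+1}\ \ (i<m),
\end{equation}
and let $\J_N$ be its upper left $N\times N$ corner. At $\tau=1$ this is the tridiagonal model $T_N$ of the Gaussian $\beta$-ensemble \cite{DE}.

\begin{theorem}\label{model}
For $\beta=1,2,4$ and all $N,\tau$, the eigenvalues of $J$ and of $\J_N$ have the same joint law.
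\end{theorem}

To prove this we first need the joint density for $\J_N$, and we derive all its correlation functions at the same time. We write $ff^*$ for the kernel $f(z)\overline{f(w)}$. A \emph{Gaussian function with kernel $C$} is a centred circular Gaussian entire function $F$ with $\E FF^*=C$. For a real observation point $x$, put
\[
\chi_m(z)=\det(x+\eps z-\J_m),\qquad K_{m-1}=\sum_{i=1}^m(c_i\cdots c_{m-1})^2\chi_{i-1}\chi_{i-1}^* .
\]
Thus $K_{m-1}$ is the Gram kernel of the last row of the adjugate of $x+\eps z-\J_m$. Set
\[
d_m=\beta^{m/2}\Gamma\big(\tfrac{m+1}2\big),\quad \sigma_m=\frac{d_{m+1}}{d_m}\sim\sqrt{\theta m},\quad h_m=\frac\eps{\sigma_m},\quad \gamma_m=\frac{c_m^2}{\theta m},
\]
and normalize by $f_m=\chi_m/d_m$ and $\kappa_m=\eps K_m/(d_md_{m+1})$, with $\kappa_{-1}=0$. Expansion along the last column gives
\begin{equation}\label{rec}
\begin{aligned}
f_{m+1}&=\Big(h_mz+\frac{x-a_{m+1}}{\sigma_m}\Big)f_m-\tau\gamma_mf_{m-1}+\sqrt{h_m\gamma_m}\,F_m,\\
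\kappa_m&=\gamma_m\kappa_{m-1}+h_mf_mf_m^* .
\end{aligned}
\end{equation}
Given the past, $F_m$ is a Gaussian function with kernel $\kappa_{m-1}$, independent of $a_{m+1}$ and $\gamma_m$.

For distinct $z_1,\dots,z_n$ let $B$ be upper triangular, with diagonal $z_j$ and standard complex Gaussians above it. Let $(r_{aj})_a$ be its right eigenvector for $z_j$, with $r_{jj}=1$. Given an entire function $u$ and a kernel $C\ge uu^*$, define
\begin{equation}\label{Phi}
\Phi_n(z;u,C)=|\Delta(z)|^\beta\prod_{j=1}^n|u(z_j)|^2\;\E\prod_{j=1}^n\Big|\sum_{a\le j}F^{(a)}(z_j)r_{aj}\Big|^{\beta-2}.
\end{equation}
Here $\Delta$ is the Vandermonde determinant, and the $F^{(a)}$ are independent Gaussian functions with kernel $C$. We put $\Phi_n=0$ if some $u(z_j)=0$.

The functional $\Phi_n$ is continuous, and homogeneous of degree $n\beta$ when $C$ is given degree two. It is bounded by a constant times $\prod_jC(z_j,z_j)^\theta$ on bounded sets of $z$. For $\beta\ge2$ this holds because $r_{aj}\prod_{i<j}(z_j-z_i)$ is a polynomial in $B$. For $\beta<2$, integrate over $F^{(n)},\dots,F^{(1)}$ in turn, using $\E|g+w|^{-b}\le\E|g|^{-b}$ for $0<b<2$. This gives $\Phi_n\le\Gamma(\theta)^n|\Delta|^\beta\prod_j|u(z_j)|^\beta$, and a slightly larger $b$ gives the uniform integrability needed for continuity.

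\begin{lemma}\label{finite}
Let $x=0$ and $M=N-n$. The $n$-point correlation function of $\J_N/\eps$ is
\begin{equation}\label{RN}
R_{N,n}(z)=A_{N,n}\,e^{-\sum_j(|z_j|^2-\tau\re z_j^2)}\;\E\,\Phi_n\big(z;f_M,\,f_Mf_M^*+\eps\sigma_M\gamma_M\kappa_{M-1}\big),
\end{equation}
where $A_{N,n}=\pi^{-n}\eps^{n+\theta n(n-1)}d_M^{\,n\beta}\big/\prod_{m=M+1}^N\Gamma(\theta m)$.
\end{lemma}

\begin{proof}
Let an $N\times N$ matrix $Z$ and a row vector $\zeta$ have independent standard complex Gaussian entries. Weight their law by
\begin{equation}\label{kry}
|D(Z,\zeta)|^{\beta-2}e^{\tau\re\Tr Z^2},\qquad D(Z,\zeta)=\det(\zeta;\zeta Z;\dots;\zeta Z^{N-1}).
\end{equation}
Householder reflections bring $\zeta$ to $\tilde c_Ne_N^T$ and $Z$ to Hessenberg form with positive subdiagonal $\tilde c_m$. Before weighting, all entries are independent, $\tilde c_m^2\sim\mathrm{Gamma}(m)$, and the others are standard Gaussians. Since $|D|=\prod_{m\le N}\tilde c_m^{\,m}$ and $\Tr Z^2=\sum Z_{mm}^2+2\sum\tilde c_mZ_{m,m+1}$, the weight factorizes. Its total mass is
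\[
\eps^{-N-\theta N(N-1)}\prod_{m=1}^N\Gamma(\theta m)/\Gamma(m).
\]
Under the normalized weight, $Z$ reduces to $\J_N/\eps$, and $|\zeta|^2$ is an independent $\mathrm{Gamma}(\theta N)$ variable.

Now select an ordered $n$-tuple of eigenvalues and use the partial Schur form $Z=\left(\begin{smallmatrix}Z'&Z''\\0&B\end{smallmatrix}\right)$, $\zeta=(\zeta',\zeta'')$. By the standard Jacobian \cite{For,Osm}, the unweighted law becomes
\[
\frac{|\Delta(z)|^2\prod_je^{-|z_j|^2}|\det(z_j-Z')|^2\,d^2z_j}{\pi^n\prod_{m=M+1}^N\Gamma(m)}
\]
times standard Gaussian laws for the remaining entries. Up to sign, $D$ is the Vandermonde determinant of all the eigenvalues, times the product of the pairings of $\zeta$ with the right eigenvectors, divided by the determinant of those eigenvectors. Hence
\[
|D(Z,\zeta)|=|D(Z',\zeta')|\,|\Delta(z)|\prod_j\big|\big(\zeta'\operatorname{adj}(z_j-Z')Z''+\det(z_j-Z')\zeta''\big)r_j\big| .
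\]
The pair $(Z',\zeta')$ carries the weight (\ref{kry}) in size $M$. Given this pair, the row multiplying $r_j$ consists of independent Gaussian functions, evaluated at $z_j$, with kernel $\eps^{-2M}(\chi_M\chi_M^*+\eps^2c_M^2K_{M-1})$. Collecting constants gives (\ref{RN}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{model}]
For $\beta=2$ this is the Householder reduction above. Let $\beta=1,4$ and $N\ge2$. In both models $\tau$ enters through the factor $e^{\tau\re\sum z_j^2}$, so take $\tau=0$. Write either joint density as $|\Delta|^\beta e^{-\sum|z_j|^2}\Xi(z)$, for distinct $z_j$. We show that both functions $\Xi$ solve the Calogero equation (for $J$ this is due to \cite{XCR}), and that the equation determines them.

Let $\Box$ be the holomorphic Laplacian on matrix space for the form $\Tr Z^2$. Let $F$ be a smooth symmetric function of the eigenvalues, compactly supported away from coincidences. Second-order perturbation theory gives
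\[
\Box F(J)=\mathcal L_\beta F,\qquad \mathcal L_\beta=\sum_j\partial_j^2+\beta\sum_{j\ne l}\frac{\partial_j}{z_j-z_l}.
\]
Gaussian integration by parts then yields
\begin{equation}\label{ward}
\E\,\mathcal L_\beta F=\E\,F\sum\nolimits_j\bar z_j^2 .
\end{equation}

For the weight (\ref{kry}), note that $D^{-k}\Box D^k$ is invariant under simultaneous conjugation of $(Z,\zeta)$. It therefore depends only on the characteristic polynomial. Evaluation on companion matrices, where $|D|=1$, shows that it is a polynomial in $Z$. It has degree $-2$, so it vanishes. The gradient of $z_j$ is its spectral projection, and the derivative of $\ln D$ in that direction is $\sum_{l\ne j}(z_j-z_l)^{-1}$. Thus $\Box(|D|^{2k}F)=|D|^{2k}\mathcal L_{2k+2}F$. Integrate by parts for $\re k>2$ and continue analytically to $\re k>-1$. This proves (\ref{ward}) for $\J_N$ too. In both models, in the sense of distributions,
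\begin{equation}\label{cal}
2\sum_j\bar z_j\partial_j\Xi=\Big(\sum_j\partial_j^2-\sum_{j<l}\frac{2\theta(\theta-1)}{(z_j-z_l)^2}\Big)\Xi .
\end{equation}

Next, both functions have a representation
\begin{equation}\label{lap}
\Xi(\sqrt\lambda\,z)=\lambda^{d/2}\int_{\mathbb R^d}e^{-\lambda S(z,Y)}w(z,Y)\,dY .
\end{equation}
Here $S$ and $w>0$ are real analytic, $w$ grows at most exponentially in $Y$, and $S$ is convex on rays, with a nondegenerate minimum $0$ at $Y=0$. For $\J_N$ use (\ref{RN}) with $n=N$. Then $Y$ is the strictly upper part of $B$, $S=|Y|^2$, and $w$ is proportional to $\int\prod_j|\xi_j|^{\beta-2}e^{-|\xi r^{-1}|^2}d\xi$.

For $J$, diagonalize by the complex orthogonal or symplectic group, with Jacobian $|\Delta|^{2\beta}$. Modulo the centralizer of $z$, a group element is $ke^Y$, with $k$ unitary and $Y$ a Hermitian element of the Lie algebra with zero diagonal blocks \cite{Mos}. Thus $d=\theta N(N-1)$ and $S=\|e^Yze^{-Y}\|^2-\sum|z_j|^2$. Along a ray the squared norm is a positive sum of exponentials. Its first derivative at $0$ vanishes and its second is $4\|[Y,z]\|^2>0$, as required.

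Laplace's method now gives $\Xi(\sqrt\lambda z)\sim\sum_{m\ge0}\lambda^{-m}\Xi_m(z)$, locally uniformly, with $\Xi_m$ smooth, real and homogeneous of degree $-2m$. Suppose that a real function $U$ of degree $-2m$ satisfies $\sum\bar z_j\partial_jU=0$. The real part of this equation makes $U(x+iy)$ invariant under $(x,y)\to(\mu x,y/\mu)$. So
\[
U(x+iy)=\mu^{-2m}U(x+iy/\mu^2).
\]
For $m>0$, letting $\mu\to\infty$ gives $U=0$. For $m=0$, the limits $\mu\to\infty$ and $\mu\to0$ give $U(x+iy)=U(x)=U(iy)$ for generic $x,y$, so $U$ is constant. By (\ref{cal}) and induction on $m$, the two asymptotic series agree up to one constant factor.

Finally, (\ref{lap}) equals $\lambda^{d/2}\int_0^\infty e^{-\lambda s}s^{d/2-1}\omega(s)\,ds$ with $\omega$ real analytic on $[0,\infty)$. This follows from the analytic Morse lemma at $0$ and from polar coordinates elsewhere. Replacing $\omega(s)$ by $\Gamma(a)^{-1}\int_0^1(1-y)^{a-1}y^{d/2-1}\omega(ys)\,dy$ raises $d$ by $2a$ and preserves analyticity, so we may use the same $d$ in both models. The asymptotic series determines the Taylor series of $\omega$, hence $\omega$ itself. The two densities are therefore proportional, and so equal.
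\end{proof}

From now on $\beta>0$ is arbitrary. We begin with strong non-Hermiticity. For $\beta=2$, Mehler's formula shows that the local statistics do not depend on $\tau$ \cite{FKS}. For general $\beta$ we use the QR flow \cite{Sym} instead.

\begin{theorem}\label{strong}
For fixed $\tau<1$, the eigenvalues of $\J_N/\eps$ converge in law to a point process $\cP_\infty$. It is the zero set of a Gaussian function with a random kernel. It does not depend on $\tau$ and is invariant under translations and rotations.
\end{theorem}

Take $x=0$ and $t_m=\eps\sqrt{m/\theta}$, so that $h_m\asymp\eps^2/t_m$ and $1/m\asymp\eps^2/t_m^2$. Fix a disc, let $\|\cdot\|$ be its $L^2$ norm, and view kernels as operators. Put
\[
S_m=\Tr\kappa_m,\qquad \hat\kappa_m=\kappa_m/S_m,\qquad Y_m=(f_m,f_{m-1})/\sqrt{S_{m-1}} .
\]
Let $m_*$ be the first index with $t_m\ge t_*$, a large constant. In the next lemma $O(\cdot)$ is a bound in $L^p$, with $p$ as large as needed.

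\begin{lemma}\label{freeze}
Condition on the state at $m_*$. The following bounds have constants that depend on an upper bound for $\|Y_{m_*}\|$, but not on $\tau$. For $\tau\le\tau_0<1$ they also hold without conditioning.

(a) Let $t=t_m$ be large, $\ell=\lceil\eps^{-2}\sqrt t\,\rceil$ and $m'=m-\ell$, and scale the state so that $S_{m'}=1$. For $|j-m|\le3$,
\[
\kappa_j=\kappa_{m'}+O(t^{-3/4}),\qquad f_j=\phi_j+O(t^{-5/4}).
\]
Given the past at $m'$, the $\phi_j=O(t^{-1/2})$ are jointly circular Gaussian. Their covariances are deterministic multiples of $\kappa_{m'}$, and that of $\phi_m$ is $\eps^{-2}h_m(1+O(1/t))\kappa_{m'}$.

(b) There is a random kernel $\kappa_\infty\ne0$ on $\mathbb C^2$ with $\hat\kappa_m=\hat\kappa_\infty+O(t_m^{-3/4})$ in mean square Hilbert--Schmidt norm.
\end{lemma}

\begin{proof}
Give pairs the squared norm $\|f\|^2+\frac{1+\tau}2\|f'\|^2$. The map $(f,f')\to(-\tau f',f)$ multiplies it by at most $1-\eps^2/4$. We use the inequality $\|U+U'\|_p^2\le\|U\|_p^2+C_p\|U'\|_p^2$, valid for $p\ge2$ when $\E[U'|U]=0$. Together with $S_m\ge\gamma_mS_{m-1}$ and (\ref{rec}), it gives
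\[
\|Y_{m+1}\|_p^2\le(1-\eps^2/8)\|Y_m\|_p^2+Ch_m\qquad(m\ge m_*).
\]
Thus $Y_m=O(t_m^{-1/2})$. For $\tau\le\tau_0$ the moments of $Y_{m_*}$ are bounded, by (\ref{rec}) and $h_j\|f_j\|^2\le S_j$.

Now let $S_{m'}=1$, $y_j=\|(f_j,f_{j-1})\|_p^2$ and $s_j=\|S_j\|_{p/2}$. In the same way,
\[
y_{j+1}\le(1-\eps^2/8)y_j+Ch_js_{j-1},\qquad s_j\le(1+C/j)s_{j-1}+h_jy_j .
\]
By induction $s_j\le2$ and $y_j\le C/t$ for $m'<j\le m+3$. Since $\ell/m=O(t^{-3/2})$, we can write $\kappa_j=\Gamma_j(\kappa_{m'}+\kappa_j')$, where
\[
\Gamma_j=\prod_{m'<i\le j}\gamma_i=1+O(t^{-3/4}),\qquad \kappa_j'\ge0,\quad\Tr\kappa_j'=O(t^{-3/2}).
\]
Accordingly $F_j=\sqrt{\Gamma_{j-1}}(\tilde F_j+F_j')$, with $\tilde F_j$ independent Gaussian functions with kernel $\kappa_{m'}$. Define $\phi_{j+1}=-\tau\phi_{j-1}+\sqrt{h_m}\tilde F_j$ and $\phi_{m'}=\phi_{m'+1}=0$. The difference $f_j-\phi_j$ obeys the same damped recursion, forced by a drift $O(\eps^2t^{-3/2})$ and martingale differences $O(\eps t^{-5/4})$. Its initial value is damped by $\tau^{\ell/2-3}\le Ce^{-\sqrt t/4}$. Summing the geometric series proves (a).

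By (a),
\[
\hat\kappa_m-\hat\kappa_{m-1}=\frac{h_m}{S_m}\big(f_mf_m^*-\|f_m\|^2\hat\kappa_{m-1}\big)
=h_m\big(\phi_m\phi_m^*-\|\phi_m\|^2\hat\kappa_{m'}\big)+O(t^{-3/4}/m).
\]
The main term is $O(1/m)$ and has conditional mean zero at $m'$. So such terms are orthogonal when their indices differ by more than $\ell$. A sum over part of $[m,2m]$ is therefore $O(\sqrt{\ell/m}+t^{-3/4})=O(t^{-3/4})$ in mean square, and these bounds are summable over dyadic $m$.

The same argument applies to $\ln(S_m/\gamma_mS_{m-1})-\sigma_m^{-2}$. Hence $S_m/\prod_{j\le m}\gamma_je^{1/\sigma_j^2}$ converges in probability to a positive limit. This normalization does not depend on the disc. So the normalized kernels converge locally uniformly on $\mathbb C^2$, and the limit has positive trace.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{strong}]
By the lemma, a scalar multiple of $f_N$ converges in law to a Gaussian function with kernel $\hat\kappa_\infty$. The zeros converge by Hurwitz's theorem. We claim that, up to scalar factors,
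\begin{equation}\label{inv}
\text{the law of }\ e^{\tau(z^2+\bar w^2)/\beta}\kappa_\infty(z,w)\ \text{ does not depend on }\tau .
\end{equation}

Put $\varphi(z)=z^2$ and consider the complete flow $\zeta\to\zeta e^{s\varphi(Z)}$ in the model (\ref{kry}). It multiplies $|D|^{\beta-2}d\zeta$ by $e^{\beta s\re\Tr\varphi(Z)}$. In Hessenberg form, factor $e^{s\varphi(Z)}$ as an upper triangular $R_s$ with positive diagonal, times a unitary matrix. The Hessenberg form then moves to $R_s^{-1}ZR_s$. The row with entries $p_j=\chi_j/(c_1\cdots c_j)$, $0\le j<N$, satisfies $p(z-Z)\propto e_N^T$, so it moves to a scalar multiple of $pR_s$.

Write $\varphi(Z)=\dot R_0+\Omega$. Here $\Omega$ is anti-Hermitian and has the same strictly lower part as $\varphi(Z)$. Let $\Pi$ project on $p_0,\dots,p_m$, with $m\le N-5$. The kernel $\mathcal K=p\Pi p^*$ is proportional to $\kappa_m$. Modulo multiples of $\mathcal K$,
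\[
\dot{\mathcal K}=\big(\varphi(z)+\overline{\varphi(w)}\big)\mathcal K-p[\Omega,\Pi]p^* .
\]

Let $U(\mathcal K)$ be a smooth function of finitely many matrix elements of $\mathcal K/\Tr\mathcal K$, and let $U_\tau(\mathcal K)=U(e^{\tau(z^2+\bar w^2)/\beta}\mathcal K)$. Integration by parts along the flow gives
\[
\E\big[\dot U_\tau+U_\tau\big(\beta\re\Tr\varphi(Z)-2|\zeta|^2\re\varphi(Z)_{NN}\big)\big]=0 .
\]
The inner bracket has mean zero, as $U=1$ shows, and $|\zeta|^2\varphi(Z)_{NN}$ is independent of $U_\tau$. So $\E\dot U_\tau=-\beta\operatorname{Cov}(U_\tau,\re\Tr Z^2)$. This covariance is the derivative of the expectation with respect to $\tau$ in the weight. Therefore
\[
\frac d{d\tau}\E\,U_\tau(\mathcal K)=\frac1\beta\,\E\,dU_\tau(\mathcal K)\big[p[\Omega,\Pi]p^*\big].
\]

Only entries of $\Omega$ that cross the cut contribute. Those next to the diagonal are $O(\sqrt m)$, and those at distance two are $\pm\theta m\eps^{-2}(1+o(1))$. Also $p_j\propto(h_j/\gamma_1\cdots\gamma_j)^{1/2}f_j$. By Lemma~\ref{freeze}(a), the right side equals $\E\,dU_\tau(\hat\kappa_{m'})[L]+o(1)$, where $L$ is a deterministic combination of the $\phi_i\phi_j^*$. The conditional mean of $L$ is a multiple of $\hat\kappa_{m'}$, which $dU_\tau(\hat\kappa_{m'})$ annihilates by homogeneity. The derivative thus tends to zero as $m\to\infty$, uniformly for $\tau\le\tau_0$. This proves (\ref{inv}), and the exponential factor does not move zeros.

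At $\tau=0$ rotation invariance is clear. Translating $Z$ by $\lambda b$ weights its law by $e^{\lambda\re\Tr\varphi(Z)}$ with $\varphi(z)=2\bar bz$. The same computation applies, with $\lambda$ in place of $\tau$ and a boundary term $O(m^{-1/2})$. This gives translation invariance.
\end{proof}

We now turn to weak non-Hermiticity. Fix $|E|<2$, let $\tau$ depend on $N$, and put
\[
x=E\sqrt{\theta N},\qquad t_m=\frac\eps\beta\sqrt{4\theta m-x^2}.
\]
Then $t_N/\pi$ is the semicircle density at $x$ in the variable $z$. For $\beta=2$ its limit gives $t=\pi\nu_{sc}\alpha$ in the notation of \cite{FKS}.

The limiting object is a pair $\Psi=(\psi_+,\psi_-)$ of entire functions of $z$, together with a kernel $\kappa$, solving the It\^o system
\begin{equation}\label{sde}
\begin{aligned}
d\psi_\pm&=\Big(\pm iz-\frac{\beta t}4+\frac1{\beta t}\Big)\psi_\pm\,dt+\sqrt{\frac2{\beta t}}\,\psi_\mp\,dW_\pm+dG_\pm,\\
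d\kappa&=(\psi_+\psi_+^*+\psi_-\psi_-^*)\,dt .
\end{aligned}
\end{equation}
Here $W_+=\overline{W_-}$ is a complex Brownian motion with $\E|dW_+|^2=dt$. Given the past, $dG_+$ and $dG_-$ are Gaussian functions with kernel $\kappa\,dt$, independent of each other and of $dW_+$.

More precisely, write $\kappa_t$ as the Gram kernel of the Hilbert space vectors $k_t(z)=k_s(z)\oplus(\Psi_r(z))_{s<r<t}$. Let $G_\pm$ be the integrals of $k_t(z)$ against two independent cylindrical complex Brownian motions. The system is then linear in $X=(\Psi,k)$ and has a unique solution by Picard iteration. Its values at finitely many points $z_j$ form a finite-dimensional diffusion.

Start (\ref{sde}) at time $s$ from $\kappa=0$ and $\psi_\pm=e^{\pm i\alpha}/\sqrt2$, with $\alpha$ uniform. Put $u_t=(\psi_++\psi_-)/\sqrt2$ and $C_t=u_tu_t^*+\theta t\kappa_t$. For a functional $\Phi$ homogeneous of degree $q$, define
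\begin{equation}\label{avg}
\langle\Phi\rangle_t=\lim_{s\to0}\ \Big(\frac st\Big)^{q(q+2)/(2\beta)}\frac{\E\,\Phi(u_t,C_t)}{\E|\cos\alpha|^q}.
\end{equation}

\begin{theorem}\label{weak}
Let $\beta>0$ and $0<t<\infty$. As $s\to0$, the zeros of $u_t$ converge in law to a point process $\cP_t$. If $|E|<2$ and $t_N\to t$, the eigenvalues of $(\J_N-x)/\eps$ converge in law to $\cP_t$. The correlation functions of $\cP_t$ are
\begin{equation}\label{main}
R_n(z)=A_n(t)\,e^{-2\sum_j(\operatorname{Im}z_j)^2}\big\langle\Phi_n(z;u,C)\big\rangle_t ,
\end{equation}
where
\[
A_n(t)=\frac{(\beta t)^{n+\theta n(n-1)}}{(2\pi^3)^{n/2}}P_n,\qquad P_n=\prod_{j=0}^{n-1}\frac{\Gamma(1+\theta j)}{\Gamma(1+\theta(n+j))}.
\]
For $E=0$, also $R_{N,n}\to R_n$ locally uniformly on distinct points.
\end{theorem}

\begin{proof}
By symmetry take $E\ge0$. Put $\|X\|=\|\Psi\|+\|k\|$, with $L^2$ norms on an arbitrary fixed disc. Call vectors of the form $(w,\bar w)$ \emph{real}, and matrices $\operatorname{diag}(e^{i\alpha},e^{-i\alpha})$ \emph{rotations}.

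\emph{Step 1: the diffusion limit from a time $s>0$.} For $t_m\ge s$ put $2\cos\vartheta_m=x/\sigma_m$ and $\Theta_{m+1}=\Theta_m+\vartheta_m$. Define $\Psi_m$ by
\begin{equation}\label{frame}
f_{m-j}=\frac{\psi_+e^{-i(\Theta_m-j\vartheta_m)}+\psi_-e^{i(\Theta_m-j\vartheta_m)}}{\sqrt{2\sin\vartheta_m}},\qquad j=0,1 .
\end{equation}
The recursion (\ref{rec}) is linear in $X_m=(\Psi_m,k_{m-1})$, where $k_m=(\sqrt{h_i\gamma_{i+1}\cdots\gamma_m}f_i)_{i\le m}$. With $\delta=f_{m+1}-2\cos\vartheta_mf_m+f_{m-1}$, one step changes $\psi_\pm$ by $\pm ie^{\pm i\Theta}\delta/\sqrt{2\sin\vartheta}$. Passing from $\vartheta_m$ to $\vartheta_{m+1}$ applies a further matrix $1+O(1/N)$ in $SU(1,1)$, whose non-oscillating part is an infinitesimal rotation. With $dt=t_{m+1}-t_m$ we have
\[
\frac{h_m}{2\sin\vartheta}\sim dt,\qquad \frac{1-\tau}2\sim\frac{\beta t\,dt}4,\qquad \frac1{2\sigma_m^2\sin^2\vartheta}\sim\frac{2\,dt}{\beta t}.
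\]
The variables $b=b_{m+1}$ and $b'=\sigma_m(\gamma_m-1)$ have variance $1+o(1)$. To leading order they contribute
\[
\frac{-i}{2\sigma_m\sin\vartheta}\big[(b+b'e^{i\vartheta})\psi_++e^{2i\Theta}(b+b'e^{-i\vartheta})\psi_-\big]
\]
to $\psi_+$, with conjugate coefficients for $\psi_-$. The complex part of $a_{m+1}$ contributes variance $O(N^{-2})$ per step and is negligible.

Burkholder's and Gronwall's inequalities give bounded moments of all orders, and tightness. Drifts and covariances are trigonometric polynomials in $\Theta$. The harmonics $e^{\pm2i\Theta}$ average to zero on short time intervals. The harmonics $e^{\pm4i\Theta}$ carry the factor $1+e^{\mp2i\vartheta}$. They vanish identically if $E=0$. If $E>0$ they average to zero, because $\vartheta$ stays in a compact subset of $(0,\pi/2)$. So for convergent initial data every limit solves the martingale problem of
\begin{gather*}
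d\psi_+=\big(iz-\tfrac{\beta t}4\big)\psi_+dt+\psi_+dL+\sqrt{\tfrac2{\beta t}}\,\psi_-dW_++dG_+,\\
d\kappa=2\kappa\re dL+(\psi_+\psi_+^*+\psi_-\psi_-^*)dt,
\end{gather*}
with $-iz,\bar L,W_-$ in the equation for $\psi_-$. Here $L$ is a Gaussian process with independent increments and imaginary drift. It is independent of the other noises, and $d\langle L,\bar L\rangle=2dt/(\beta t)$. Martingale representation turns this problem into a linear equation, so it is well posed.

Let $\mathcal G$ be $(s/t)^{1/\beta}$ times the stochastic exponential of $L$. Then $(\psi_+/\mathcal G,\psi_-/\bar{\mathcal G},\kappa/|\mathcal G|^2)$ solves (\ref{sde}), with noises independent of $\mathcal G$. Thus the chain converges, with all moments, to (\ref{sde}) up to an independent dilation and rotation.

\emph{Step 2: stability, uniformly in $s$.} The \emph{free} flow $Q$ is obtained from (\ref{sde}) by dropping $z$, $\beta t/4$ and $G$. For a real free solution $V=(w,\bar w)$,
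\[
d\ln w=\frac{dt}{\beta t}+\sqrt{\frac2{\beta t}}\,d\tilde W
\]
with a complex Brownian motion $\tilde W$. So $\ln|V|$ and $\arg w$ are independent Brownian motions in the time $\ln t$, the first with a drift, and $\E|V_t|^q=(t/s)^{q(q+2)/(2\beta)}|V_s|^q$. At $E=0$ we also use the free chain, namely (\ref{rec}) with $z=0$, $\tau=1$, $F=0$.

Let $p=q$ if $q>0$, and $p=1/2$ if $q=0$. Define the subadditive quantity
\[
[X]_t=\big(\E\|X_t\|^p|V_t|^{q-p}\big/\E|V_t|^q\big)^{\min(1,1/p)} .
\]
We claim that for $2s\le t$ with $t$ bounded, and with $c=\frac12\min(p,1)$,
\begin{equation}\label{stab}
[X]_t\le C[X]_s,\qquad [X-(V,0)]_t\le C[X-(V,0)]_s+Ct^c[X]_s .
\end{equation}
This holds for (\ref{sde}) and all $q\ge0$. It also holds for the chain when $E=0$ and $q>0$, from a sufficiently large fixed index onwards.

Choose times $s=s_0<\dots<s_I=t$ with consecutive ratios in $[2,4]$. On one block, Burkholder's and Gronwall's inequalities give
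\[
\Psi_{j+1}=Q_{j+1,j}\Psi_j+e_j,\qquad \|k_{j+1}\|\le|\det Q_{j+1,j}|^{1/2}\|k_j\|+e_j' .
\]
Here $\|e_j\|+e_j'\le\sqrt{s_j}\,\eta_j\|X_j\|$, and all conditional moments of $\eta_j$ are bounded. Iterate, using $|\det Q|^{1/2}\le\|Q\|$:
\[
\|X_I-(Q_{I,0}\Psi_0,0)\|\le\|Q_{I,0}\|\|k_0\|+\sum_{j<I}\sqrt{s_j}\,\eta_j\|Q_{I,j+1}\|\|X_j\| .
\]
The matrix $Q_{I,j+1}$ is independent of the past. So (\ref{stab}) follows from the discrete Gronwall inequality, once we know that for real unit vectors $e$
\begin{equation}\label{key}
\E\|Q_{I,j}\|^p|Q_{I,j}e|^{q-p}\le C\,\E|V_I|^q/\E|V_j|^q .
\end{equation}

For (\ref{sde}), the law of $Q$ is invariant under conjugation by rotations, so we may average over $e$. Then (\ref{key}) follows from $\|Q\|\ge|Qe|\ge\|Q\||\cos\alpha|$, where $\alpha$ is the angle to the top singular vector, and from the integrability of $|\cos\alpha|^{-1/2}$. For the chain, Step 1 and compactness give $\E|\langle e',Q_{j+1,j}e\rangle|^q\ge c_0>0$ for all real unit $e,e'$. Hence
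\[
\E|V_I|^q\ge c_0\,\E\|Q_{I,j+1}\|^q\,\E|V_j|^q\ge c_1\E\|Q_{I,j}\|^q\,\E|V_j|^q .
\]

\emph{Step 3: starting from time zero.} Weight the law of (\ref{sde}) by $|V_t|^q$. This adds a drift to $\ln|V|$ and changes neither $\arg w$ nor the cylindrical noises. With a uniform initial angle, the weighted laws are consistent as $s$ varies. They define one law $\mathbb P_q$ for the noises on $(0,t]$.

Let $X^s$ start from $(V_s,0)$. For $s\le s'/2$, apply the second bound in (\ref{stab}) on $[s,s']$, and then the first to $X^s-X^{s'}$. This shows that $X_t^s/|V_t|$ converges in $L^p(\mathbb P_q)$ to a limit $\hat X_t$ with rotation-invariant law. Thus (\ref{avg}) exists for continuous $\Phi$ bounded by $C\|X\|^q$, and equals $\E_q\Phi(\hat X_t)/\E|\cos\alpha|^q$. Any other real initial vector gives the same limit law, because its angle at time $\sqrt s$ is nearly uniform in total variation.

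For fixed $z$, $\hat\Psi_s(z)\ne0$ with probability tending to one as $s\to0$. Multiply $\Psi(z)$ by the inverse fundamental matrix of (\ref{sde}) without $G$. Its coordinates become conformal local martingales, which cannot reach zero from a nonzero value. Hence $\hat\Psi_t(z)\neq0$ and $\hat\kappa_t\ne0$ almost surely. By rotation invariance,
\begin{equation}\label{nonzero}
\hat u_t(z)\ne0\qquad\mathbb P_q\text{-almost surely}.
\end{equation}
For $q=0$, Hurwitz's theorem gives $\cP_t$ as the zero set of $\hat u_t$.

\emph{Step 4: the initial segment of the chain.} Let $m$ be the first index with $t_m\ge s$. Write $O_P$ for bounds in probability which hold as $N\to\infty$, uniformly in small $s$. Since $\tau^{-N}$ is bounded, a diagonal similarity takes $\J_m$ to $\sqrt\tau\,T_m+\mathcal E$, where $\mathcal E$ has independent centred entries of variance at most $C\eps^2$.

Let $\lambda_j$ be the eigenvalues of $(\sqrt\tau\,T_m-x)/\eps$, and let $w_j$ be the squared last components of the eigenvectors. We use three facts about the Gaussian $\beta$-ensemble.
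\begin{itemize}
\item The $w_j$ are independent of the $\lambda_j$ and have mean $1/m$ \cite{DE}.
\item The points $s\lambda_j/\pi$ converge to the stationary process Sine$_\beta$ of unit density \cite{VV}.
\item At height $\eta$ above the spectrum, in macroscopic units, the normalized Stieltjes transform differs from that of the semicircle by $O(1/(m\eta))$ in every $L^p$, uniformly up to the edges \cite{BMP}.
\end{itemize}
They give $1/\min|\lambda_j|=O_P(s)$ and $\sum(i/s-\lambda_j)^{-1}=\mu+O_P(s)$, where $\mu=\lim\eps x/\beta$. Taking imaginary parts gives $\sum\lambda_j^{-2}=O_P(s^2)$, and then $\sum\lambda_j^{-1}=-\mu+O_P(s)$. So the noise-free polynomial satisfies $\chi_m^0(z)=\chi_m^0(0)e^{\mu z}(1+O_P(s))$ on the disc.

Suppose a matrix $\mathcal E$ has independent centred entries, with variances at most $v_j$ in column $j$. Its minors are orthogonal in $L^2$. The Cauchy--Binet formula and Hadamard's inequality then give, for any fixed matrix $R$,
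\begin{equation}\label{minor}
\E|\det(1-R\mathcal E)-1|^2\le\sum_{l\ge1}y^l,\qquad y=\sum_jv_j(RR^*)_{jj}.
\end{equation}
Take $R=(x+\eps z-\sqrt\tau\,T_m)^{-1}$, and add to the last column of $\J_m$ an auxiliary independent noise of variance $m\eps^2$. Then $y\le C\sum(1+mw_j)|z-\lambda_j|^{-2}=O_P(s^2)$, and (\ref{minor}) reads
\[
\E\big[\,|\chi_m(z)-\chi_m^0(z)|^2+m\eps^2K_{m-1}(z,z)\,\big|\,T_m\big]=O_P(s^2)\,|\chi^0_m(z)|^2 .
\]
Thus, with the real number $f_m^0=\chi^0_m(0)/d_m$,
\[
f_m=f_m^0e^{\mu z}(1+O_P(s)),\qquad \Tr\kappa_{m-1}=O_P(s)(f_m^0)^2\sin\vartheta_m .
\]

Apply the same estimate to $f_{m+j}$, where $j$ depends on $s$ but not on $N$, and $j\vartheta_m\in[\pi/4,3\pi/4]$. The state changes by a relative amount $o(1)$ in these $j$ steps. By (\ref{frame}), the pair $\sqrt{\sin\vartheta_m}(f_m,f_{m+j})$ is a uniformly well-conditioned coordinate system for $\Psi_m$. Hence, for a real vector $V$,
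\[
\|e^{-\mu z}X_m-(V,0)\|=O_P(\sqrt s)\,|V| .
\]
Multiplication by $e^{-\mu z}$ commutes with the evolution. The bounds hold on every disc, so the normalized initial states are tight. Let $N\to\infty$ using Step 1, and then $s\to0$ using Steps 2 and 3 with $q=0$. Up to scalar factors, $e^{-\mu z}X_N$ converges in law to $\hat X_t$. Rotation invariance removes the phases of $\mathcal G$ and $\Theta_N$. This proves convergence to $\cP_t$.

\emph{Step 5: correlation functions.} Let $E=0$ and $q=n\beta$. Let $V$ be the free chain, with values $f_m^{\rm free}$. At a fixed index, $X-(V,0)\to0$ in $L^q$. By (\ref{stab}), replacing $X$ by $(V,0)$ at time $s$ changes $X_M$ by at most $Cs^c+o(1)$ in $[\,\cdot\,]$. Apply Steps 1 and 3 to the restarted chain. The factor $\E|V_s|^q\,\E|\mathcal G_t|^q$ is common to it and to the free chain, and $\eps\sigma_M\gamma_M\to\theta t$. Therefore
\[
\E\,\Phi_n\big(z;f_M,\,f_Mf_M^*+\eps\sigma_M\gamma_M\kappa_{M-1}\big)\Big/\E|f_M^{\rm free}|^q\longrightarrow\langle\Phi_n\rangle_t
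\]
locally uniformly on distinct points. The ratio is locally bounded on all of $\mathbb C^n$.

It remains to find the limit of $A_{N,n}\E|f_M^{\rm free}|^q$, which is a Hermitian question. By Mehta's integral \cite{For}, the $n$-point function of $T_N/\eps$ divided by $|\Delta|^\beta$ is
\[
(\pi/2)^{n/2}\Gamma(\theta)^nA_{N,n}\,e^{-\eps^2\sum x_j^2/2}\,\E\prod_j|\det(\eps x_j-T_M)/d_M|^\beta .
\]
The argument just given also applies with $\tau=1$ and $F=0$, with $\eps$ kept as a scale. It shows that this function, divided by its value at $0$, has a continuous locally uniform limit. The correlation measures converge to those of Sine$_\beta$ with density $t/\pi$, by \cite{VV} and the moment bounds of \cite{BMP}.

The circular $\beta$-ensemble has the same local limit \cite{KS}. For its characteristic polynomial, rotation invariance and subharmonicity give $\E|\chi(w)|^q\le\max(1,|w|)^{Mq}\E|\chi(1)|^q$. The Morris integral \cite{For} gives $\E|\chi(1)|^q\sim(\theta M)^{\theta n^2}P_n$. By Cauchy's estimates, its rescaled correlation functions divided by $|\Delta|^\beta$ are bounded and equicontinuous. Their limit at $0$ is
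\[
(t/\pi)^n(\beta t)^{\theta n(n-1)}\Gamma(1+\theta)^nP_n .
\]
Comparison gives $A_{N,n}\E|f_M^{\rm free}|^q\to A_n(t)$, so $R_{N,n}\to R_n$ by Lemma~\ref{finite}. Local bounds for every $n$ make the factorial moments uniformly integrable. Hence the $R_n$ are the correlation functions of $\cP_t$.
\end{proof}

By Theorem~\ref{model}, $\cP_t$ is the determinantal process of \cite{FKS} when $\beta=2$. For $\beta=1$ and $4$, Eq.~(\ref{main}) gives all limiting correlations of almost-Hermitian complex symmetric and self-dual Gaussian matrices. The family $\cP_t$ joins the two known regimes.

\begin{theorem}\label{ends}
If $|E|<2$ and $t_N\to0$, the eigenvalues of $t_N(\J_N-x)/(\pi\eps)$ converge in law to Sine$_\beta$. If $E=0$ and $t_N\to\infty$, at any rate, those of $\J_N/\eps$ converge in law to $\cP_\infty$. Consequently $(t/\pi)\cP_t\to\mathrm{Sine}_\beta$ as $t\to0$, and $\cP_t\to\cP_\infty$ as $t\to\infty$.
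\end{theorem}

\begin{proof}
For the first claim use (\ref{minor}) with $m=N$, without auxiliary noise. Where $t_Nz$ is bounded and stays a fixed distance from the points $t_N\lambda_j$, we have $y=O_P(t_N^2)$. So $\chi_N/\chi_N^0\to1$ there in probability, locally uniformly by the mean value inequality, and Rouch\'e's theorem applies.

For the second, pass to a subsequence along which $\tau$ converges. The variables $Y_{m_*}$ are tight. If $\lim\tau<1$ this is part of Lemma~\ref{freeze}. If $\lim\tau=1$ it follows from Step 4 at time $t_*$, since the limiting kernel is nonzero. By Lemma~\ref{freeze}, a multiple of $f_N$ is asymptotically a Gaussian function with the kernel $\hat\kappa_\infty$ belonging to $\tau_N$. By (\ref{inv}) its zeros converge to $\cP_\infty$. The last two claims follow from Theorem~\ref{weak} by a diagonal choice of $N$.
\end{proof}

We finally look more closely at two-point correlations. Let $r=|z_1-z_2|$ and $C_{ij}=C(z_i,z_j)$. Integrating over $B_{12}$ and $F^{(2)}$ in (\ref{Phi}) gives
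\begin{equation}\label{two}
\Phi_2=\Gamma(\theta)\,r^2\,|u(z_1)u(z_2)|^2(C_{11}C_{22})^{\theta-1}I(r,\varrho),
\end{equation}
where
\[
I(r,\varrho)=\E\,|g_1|^{\beta-2}(|g_2|^2+r^2)^{\theta-1}
\]
and $g_1,g_2$ are standard complex Gaussians with correlation $\varrho=|C_{12}|/\sqrt{C_{11}C_{22}}$. For $\beta=4$ the last two factors of (\ref{two}) reduce to $(1+r^2)C_{11}C_{22}+|C_{12}|^2$.

As $t\to0$ with $z_1,z_2$ fixed, (\ref{stab}) gives $\langle\Phi_2\rangle_t\to\Gamma(\theta)r^2I(r,1)$. For large $r$ this grows as $r^\beta$, which is the Wigner--Dyson repulsion. At small $r$ a different law holds for every $t$.

\begin{theorem}\label{rep}
Fix $\beta>0$, $0<t<\infty$ and $z_1\in\mathbb C$. There is a constant $0<a<\infty$, depending on these data, such that as $r=|z_2-z_1|\to0$,
\[
R_2(z_1,z_2)\sim
\begin{cases}
a\,r^2,&\beta>1,\\
a\,r^2\ln(1/r),&\beta=1,\\
a\,r^{2\beta},&\beta<1 .
\end{cases}
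\]
\end{theorem}

\begin{proof}
The two factors in $I$ are monotone in the same direction. The rearrangement inequality therefore gives
\[
I(r,\varrho)\le I(r,1)=\int_0^\infty e^{-y}y^{\theta-1}(y+r^2)^{\theta-1}dy .
\]
In the three cases this is of order $1$, $\ln(1/r)$ and $r^{2\beta-2}$. Also $|u(z_1)u(z_2)|^2(C_{11}C_{22})^{\theta-1}\le(C_{11}C_{22})^\theta$, which is dominated by a $\mathbb P_{2\beta}$-integrable variable. So we may take the limit with $u$ and $C$ fixed. By (\ref{nonzero}), $C_{11}\ge|u(z_1)|^2>0$. Moreover $(1-\varrho^2)/r^2\to b=\partial\bar\partial\ln C(z,z)|_{z_1}\ge0$.

For $\beta>1$, $I\to\Gamma(\beta-1)$; the same rearrangement with slightly larger exponents gives uniform integrability. For $\beta=1$, $I\sim2\ln(1/r)$. The upper bound is $I(r,1)$, and the lower bound follows by restricting to $|g_1|\ge Kr$ and letting $K\to\infty$. For $\beta<1$, substitute $g_1=rw$. Dominated convergence gives
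\[
r^{2-2\beta}I\to\frac1\pi\int|w|^{\beta-2}\,\E\big(1+|w+\sqrt b\,g|^2\big)^{\theta-1}d^2w\in(0,\infty).
\]
Inserting these limits in (\ref{two}) and (\ref{main}) proves the claim.
\end{proof}

The density of pairs at distance $r$ thus behaves as $r^3$, $r^3\ln(1/r)$ or $r^{1+2\beta}$. In particular, the logarithm seen for $2\times2$ complex symmetric matrices survives the limit $N\to\infty$ at every point of the crossover.

Some limits of these results should be noted. Formula (\ref{main}) is an exact average over a diffusion, and for $\beta\ne2$ we have not reduced it to special functions. Strong non-Hermiticity has been treated only at the centre of the spectrum. Non-Gaussian entries have not been considered.

In summary, a single Hessenberg matrix carries the eigenvalues of almost-Hermitian Gaussian matrices in all three Wigner--Dyson classes. Its scaling limit (\ref{sde}) describes the passage from Sine$_\beta$ to strong non-Hermiticity for every $\beta>0$, and gives all the correlation functions along the way.

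\end{document}
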